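# THE EXACT FRONTIER LAW FOR CERTIFYING NEURAL LYAPUNOV FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Verifying a neural Lyapunov function becomes expensive as the certified level approaches the largest valid one. A recent paper proves that clause-by-clause verification at slack $\delta$ takes $\Omega(\delta^{-(n-1-k)/2})$ boxes at a regular contact with $k$ faces or kinks. It assumes that every partial derivative of the Lyapunov function keeps a strict sign there, and it leaves the constant loose. We remove the sign assumption and bound the cost from both sides. At *every* regular contact, the smallest box certificate has size $\delta^{-\theta}$ up to logarithms, where $\theta$ comes from an explicit finite game. The exponents that occur are exactly the nonnegative rationals. When the Lyapunov function or the clause margin is smooth, $2\theta$ is a rank, and a fixed splitting rule attains the exponent. We also prove that the cost, multiplied by $\delta^{(n-1-k)/2}$, converges whenever this power is positive. At smooth interior contacts we compute the limit exactly in two and three dimensions. In six dimensions we determine it within a factor 1.63, improving the earlier bound more than $10^5$-fold.

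## 1 INTRODUCTION

A learned Lyapunov function $V$ gives a stability guarantee once a verifier has checked its conditions on a sublevel set (Chang et al., 2019; Yang et al., 2024). The check usually divides the state space into boxes by branch-and-bound (BaB). Anonymous (2027) identified a geometric obstacle to doing this cheaply. At the largest valid level $c^\star$, the sublevel set touches the states that violate the conditions, and at level $c^\star-\delta$ the boxes must resolve a narrow gap. That paper's frontier law (its Theorem 1 and Proposition 2) gives $\Omega(\delta^{-d/2})$ boxes, with $d=n-1-k$, provided $V$ is monotone with nonzero slope in every coordinate near the contact.

Two questions remain. The first is the exponent when this sign condition fails. Such failures need not be accidental: a derivative can change sign across a kink, and a clause involving few states forces derivatives of a smooth $V$ to vanish at the contact. The second is the number of boxes itself, which the earlier bound is too loose to predict.

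We answer both by replacing $V$ and the clause margin with their first-order parts. Covering the resulting polyhedral model determines the exponent, and curvature enters only through the constant. We make three contributions.

- **The exponent at every regular contact** (Section 4.1). Upper and lower bounds match up to logarithms, with no sign condition (Theorem 1).
- **The possible exponents** (Section 4.2). We give a rank formula and a splitting rule that attains it (Theorem 2). With kinks in both functions, every nonnegative rational occurs, including $1/4$ in four dimensions (Proposition 3).
- **The leading constant** (Section 4.3). It factors into a covering density and a Hessian term (Theorem 4).

## 2 RELATED WORK

**The frontier law.** The closest work is Anonymous (2027). We take from it the setting, the notion of regular contact, and the observation that an accepted box has a short intersection with the cap of the violation set. It also shows that contracted isotropic verifiers attain the exponent $d/2$ under a transversality condition, and it remarks that anisotropic splitting may gain when the sign condition fails. Our Theorems 1 and 2 determine the size of that gain. We quote results from its appendix as its main text describes them.

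**Verification cost.** The accumulation of boxes near a minimizer is the cluster problem of global optimization (Du & Kearfott, 1994; Wechsung et al., 2014; Kannan & Barton, 2017). Those analyses estimate box counts from the convergence order of a relaxation. Certified Lipschitz optimization has instance-dependent integral bounds (Bachoc et al., 2021), recently sharpened by Zhao (2026). There a query excludes a ball, whereas our boxes have arbitrary aspect ratios and may be bounded exactly.

**Asymptotic covering.** Solving a flat problem and integrating its density is the classical method of quantization and polytope approximation (Zador, 1982; Gruber, 1993). Wegel et al. (2026) use it, with simplex coverings, for smooth Pareto fronts. Theorem 4 follows this method for two sets whose gap closes and which may have faces and kinks. Our finite list of tests adapts the conformal decomposition of Rockafellar (1969). We know of no earlier determination of the exponent at general regular contacts.

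## 3 SETTING

The region $K\subset\mathbb R^n$ is a compact box $B$ with the interior of a core box removed, and $V$ is continuous. The *violation set* $D\subseteq K$ consists of the states where the closed loop $F$ fails a clause, either $V(F(x))\le\lambda V(x)$ or $F(x)\in\operatorname{int}B$. Put
$$c^\star=\inf_D V,\qquad A_\delta=\{x\in K:V(x)\le c^\star-\delta\}.$$

**Verifiers.** Boxes are closed and axis-aligned. A box is *admissible* for a pair of sets if it misses at least one of them. A per-clause verifier accepts only boxes admissible for $(A_\delta,D)$, and with exact bounds it accepts all such boxes in $K$.

Let $N(\delta)$ be the least number of admissible boxes that cover $K$. Let $N_{\rm tree}(\delta)\ge N(\delta)$ be the least number when the boxes must be leaves of a tree of coordinate splits. If clauses are verified in separate runs, our bounds apply to the run for the binding clause.

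**Assumptions.** Throughout, the contact is *regular*, which is assumption (A2) of Anonymous (2027). With the contact translated to $0$, we use it in the following form.

(R1) $0\in\bar D$, $V(0)=c^\star$, and $V>c^\star$ on $\bar D\setminus\{0\}$.

(R2) There are linear forms $\kappa_1,\dots,\kappa_k$, each a *face* (of the form $\pm x_i$) or a *kink*. Near $0$, $K$ equals $K_0=\{\kappa_j\ge0\text{ for all faces}\}$, and $K_0\cap\{g>0\}\subseteq D\subseteq\{g\ge0\}$ for a continuous *margin* $g$ with $g(0)=0$.

(R3) The kinks cut $K_0$ into cones $O_\sigma=\{\sigma_j\kappa_j\ge0\ \forall j\}$, on each of which $V,g$ agree near $0$ with $C^2$ functions $V_\sigma,g_\sigma$. The forms $\nabla g_\sigma(0),\kappa_1,\dots,\kappa_k$ are independent, and
$$\nabla V_\sigma(0)=\beta\nabla g_\sigma(0)+\sum_j\mu_{\sigma,j}\sigma_j\kappa_j,\qquad \beta,\mu_{\sigma,j}>0.$$

(R4) On the common kernel $T$ of these $k+1$ forms, the Hessian $H$ of $V-\beta g$ at $0$ is positive definite.

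Restricting to $\bigcap_j\ker\kappa_j$ shows that $\beta$ and $T$ do not depend on $\sigma$. We rescale $g$ so that $\beta=1$, and write $d=\dim T=n-1-k$. Projection onto a set $I$ of coordinates is $\pi_I$. The slack $\delta$ is small, and implicit constants depend on the instance.

**The model.** Let $v$ and $u$ be the directional derivatives of $V$ and $g$ at $0$. They are continuous on $K_0$, linear on each $O_\sigma$, and invariant under translation by $T$. The *model of gap* $w>0$ is the pair of subsets of $K_0$
$$\big(\{v\le-w\},\ \{u\ge0\}\big).$$
Let $M(R)$ be the least number of boxes, admissible for the model of gap 1, that cover $K_0\cap[-R,R]^n$.

## 4 WHAT SETS THE FRONTIER

We give the general exponent, then its closed forms, then the constant. Proofs are in Appendix A.

### 4.1 The exponent is the value of a game

Within distance $\sqrt\delta$ of the contact the gap has order $\delta$, so $N(\delta)$ behaves like $M(\delta^{-1/2})$. In the model, a box can be admissible for only finitely many reasons.

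For a polyhedron $\{Wx\le z\}$ and each $e\in\{\pm1\}^n$, fix finitely many generators $\alpha$ of the cone
$$\{\alpha\ge0:\ e_i(\alpha^\top W)_i\ge0\text{ for all }i\}.\tag{1}$$
The affine functions $f(x)=\alpha^\top(Wx-z)$ are the *tests* of the polyhedron. A box misses the polyhedron exactly when some test is positive on the box (Lemma 10).

The cones $O_\sigma$ divide each set of the model of gap 1 into polyhedra with $T$-invariant inequalities. Let $\mathcal F$ be the set of all their tests. A *witness* $G\subseteq\mathcal F$ consists of one test for each polyhedron of the first set, or one for each polyhedron of the second. Thus a box is admissible exactly when all tests of some witness are positive on it.

For $S\subseteq\mathcal F$, let $I(S)$ be the set of coordinates occurring in its tests, and put
$$C(S)=\{x\in K_0:\nabla f\cdot x\le0\ \ \forall f\in S\},\qquad r(G,S)=\dim\pi_{I(G\cap S)}C(S).$$
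A *chain* is a sequence $S_0\subseteq\dots\subseteq S_m=\mathcal F$, with $m=|\mathcal F|+1$, such that some point of $K_0$ has $f\le0$ for all $f\in S_0$. That point is an admissible box, so some witness is disjoint from $S_0$. Define
$$\theta=\frac12\ \max_{\text{chains}}\ \ \max_{\substack{p_1,\dots,p_m\ge0\\ \sum p_j=1}}\ \ \min_{G:\,G\cap S_0=\emptyset}\ \sum_{j=1}^m p_j\,r(G,S_j).\tag{2}$$

An adversary decides which tests stay small at each length scale, and $p_j$ is the fraction of logarithmic scales spent on $S_j$. The prover then picks a witness and pays, at each scale, for the dimensions it must resolve.

**Theorem 1 (Frontier law).** *At every regular contact,*
$$\delta^{-\theta}\ \lesssim\ N(\delta)\ \lesssim\ \delta^{-\theta}\log^{k+2}(1/\delta).$$
*The exponent $\theta$ is rational, lies in $[0,d/2]$, and depends only on $(K_0,v,u)$.*

### 4.2 Sparse gradients lower the exponent

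If one function is smooth, only the coordinates on which it depends to first order need resolution $\delta$. For the others, $\sqrt\delta$ is enough.

**Theorem 2 (Closed forms).**

*(a) Suppose $v$ or $u$ is linear, with support $I$, and let $r=\dim\pi_IT$. Then $\theta=r/2$. More precisely,*
$$N(\delta)\asymp N_{\rm tree}(\delta)\asymp\delta^{-r/2}\quad(r\ge1),\qquad N_{\rm tree}(\delta)=O(\log(1/\delta))\quad(r=0).$$
*The upper bounds are attained by halving the coordinates in $I$ twice for each halving of the others. Without kinks, $r+1$ is the number of non-face coordinates with $\partial_iV(0)\ne0$.*

*(b) Suppose $d\ge1$ and every $d$ non-face coordinates form a coordinate system on $T$. Then $N(\delta)\asymp N_{\rm tree}(\delta)\asymp\delta^{-d/2}$, whatever the kinks and the signs of the derivatives.*

For example, suppose a position is updated by an Euler step $x_1+hx_2$, and its containment clause binds on a face of $x_1$. Then $I=\{1,2\}$ and $r=0$. The cost is at most logarithmic in every dimension, although $d/2$ can be $(n-2)/2$.

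Half-integers do not exhaust the possibilities.

**Proposition 3 (All rationals occur).** *Every nonnegative rational is the exponent of a regular contact. In particular, $\theta=1/4$ for*
$$V=c^\star+x_1+x_2+|x_3+x_4-x_1|+|x|^2,\qquad g=x_1+x_2-|x_3+x_4|.$$

### 4.3 The constant is a covering density

Near $y\in T$, the problem is a model of gap about $\delta+\frac12y^\top Hy$. A model of gap $w$ costs $\tau w^{-d}$ boxes per unit volume of $T$, and integrating this density gives the total.

**Theorem 4 (Leading constant).** *At every regular contact with $d\ge1$,*
$$\lim_{\delta\to0}\delta^{d/2}N(\delta)=\tau\,\frac{(2\pi)^{d/2}\,\Gamma(d/2)}{\Gamma(d)\sqrt{\det H}}.\tag{3}$$
*Here $\tau<\infty$ depends only on $(K_0,v,u)$, and $\tau>0$ exactly when $\theta=d/2$. If $k=0$ and $a=\nabla V(0)$, then*
$$\tau=\tau_n\frac{\prod_i|a_i|}{\|a\|_2},\qquad 2^dd!\le\tau_n\le2d^d,$$
*where $\tau_n$ depends only on $n$, and $\tau_n=O(d\log d)\,2^dd!$ as $d\to\infty$. In this case $\limsup\delta^{d/2}N_{\rm tree}(\delta)$ is at most the right side of (3) with $2d^d$ in place of $\tau_n$. In particular, $\tau_2=2$ and $\tau_3=8$, and BaB trees attain both.*

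To compare with the earlier bound, let $\mathrm{Cap}_\delta=D\cap\{V\le c^\star+\delta\}$. Theorem 1 of Anonymous (2027) counts boxes meeting this cap and gives $N\ge\operatorname{vol}(\mathrm{Cap}_\delta)\prod_ir_i/(2\delta)^n$, where the $r_i$ are coordinate descent rates of $V$. At a smooth interior contact with all $a_i\neq0$, we have $r_i\le|a_i|+o(1)$ and
$$\operatorname{vol}(\mathrm{Cap}_\delta)\sim\frac1{\|a\|_2}\int_T\big(\delta-\tfrac12y^\top Hy\big)_+dy=\frac{(2\pi)^{d/2}\delta^{1+d/2}}{\|a\|_2\,\Gamma(d/2+2)\sqrt{\det H}}.$$
Theorem 4 therefore improves that bound asymptotically by a factor of at least $4^n\,\Gamma(\frac{n+1}2)\Gamma(\frac{n+3}2)$.

| $n$ | lower bound on $\tau_n$ | attained by a tree | gain over the earlier bound |
|---|---|---|---|
| 2 | 2 | 2 | $6\pi$ |
| 3 | 8 | 8 | $128$ |
| 4 | 48 | 54 | $\ge360\pi$ |
| 6 | 3840 | 6250 | $\ge50400\pi\approx1.6\cdot10^5$ |

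**Remark 5.** A factor $n!$ is available under the earlier theorem's own hypotheses, without regularity. Let $Q$ be an admissible box meeting the cap, and let $z$ be the corner of the bounding box of $Q\cap\mathrm{Cap}_\delta$ in the descent directions. Then $V(z)>c^\star-\delta$. Descending to $z$ one coordinate at a time gives $\sum_ir_i|x_i-z_i|<2\delta$ on $Q\cap\mathrm{Cap}_\delta$. This set therefore lies in a simplex of volume $(2\delta)^n/(n!\prod_ir_i)$.

## 5 DISCUSSION

At a regular contact, first-order data fix the exponent of the smallest per-clause certificate. In general position the exponent is $d/2$, and curvature contributes the factor $(\det H)^{-1/2}$. Sparse gradients lower the exponent, and when a sparse clause is known in advance, so is a splitting rule that exploits it.

**Limitations.** The upper bound of Theorem 1 is a cover. When both functions have kinks and $\theta<d/2$, we do not show that a single BaB tree attains it. We have not optimized the logarithmic factor, and $\tau_n$ remains unknown for $n\ge4$. Degenerate contacts, conjunction-aware verifiers and the level-independent bulk cost are outside our scope.

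## A PROOFS

### A.1 Reduction to the model

Put $E_V=V-c^\star-v$, $E_g=g-u$ and $E=E_V-E_g$. These functions vanish at $0$ and are $O(\rho)$-Lipschitz on $K_0\cap\{|x|\le\rho\}$ for small $\rho$. On $T$ we have $E(y)=\frac12y^\top Hy+o(|y|^2)$.

Fix a small cube $U$ centred at $0$. Outside its interior, $\bar D$ and $K\cap\{V\le c^\star\}$ are disjoint compact sets, so a grid independent of $\delta$ suffices there. We work in $K_0\cap U$ and intersect all boxes with $K_0$, which is a product of intervals.

Choose $\xi\in\bigcap_j\ker\kappa_j$ with $v(\xi)=1$. Translation by $t\xi$ preserves $K_0$ and adds $t$ to both $v$ and $u$. Hence $(\{v\le t-w\},\{u\ge t\})$ is the model of gap $w$ translated by $y+t\xi$, for any $y\in T$. Models of different gaps are dilates of each other.

**Lemma 6 (Margins).** *On $K_0$ and on $K_0\cap U$, respectively,*
$$\max(v+w,-u)\gtrsim w+\operatorname{dist}(x,T),\tag{4}$$
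$$\max(V-c^\star+\delta,-g)\gtrsim\delta+|x|^2+\operatorname{dist}(x,T).\tag{5}$$

*Proof.* By (R3), $v-u=\sum_j\mu_{\sigma,j}|\kappa_j|$ on $O_\sigma$. So $\max(v,-u)$ is nonnegative and vanishes only on $T$. By homogeneity and $T$-invariance it is $\gtrsim s:=\operatorname{dist}(x,T)$. Also $\max(v+w,-u)\ge w/2$. This proves (4).

Let $\phi$ be the left side of (5). The preceding bound gives $\phi\ge cs-C|x|^2$. Comparing $x$ with its orthogonal projection on $T$ gives
$$2\phi\ge\delta+E(x)\ge\delta+c|x|^2-C|x|s.$$
Add a small fixed multiple of the first inequality to the second, and shrink $U$. ∎

All these functions are Lipschitz. So a box containing $x$ is admissible once its diameter is below a small constant times the right side of (4) or (5).

**Lemma 7 (Splitting rule).** *Suppose $v$ or $u$ depends only on the coordinates in $I$, and let $r=\dim\pi_IT$. Consider the tree on $K_0\cap U$ whose cells at stage $j$ have sides $\asymp4^{-j}$ in $I$ and $\asymp2^{-j}$ elsewhere, stopped at admissible cells. It has $O(\delta^{-r/2})$ leaves if $r\ge1$, and $O(\log(1/\delta))$ if $r=0$. If $r\ge1$ and $b\ge1$, only $O(1+b^{-r}\delta^{-r/2})$ leaves meet $\{|x|\ge b\sqrt\delta\}$.*

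*Proof.* Let $h$ be the one of $V-c^\star+\delta$ and $-g$ whose first-order part depends only on $I$, and let $h'$ be the other. On a cell at stage $j$, let $\omega$ be the minimum of $\delta+|x|^2+\operatorname{dist}(\pi_Ix,\pi_IT)$. By (5), $\max(h,h')\ge c\omega$ on the cell.

The oscillation of $h$ on the cell is $O(4^{-j}+2^{-j}\sqrt\omega)$. This is below $c\omega/2$ if $\omega\ge C4^{-j}$ with $C$ large. In that case, either $h\ge c\omega$ somewhere and so $h>0$ throughout, or $h'\ge c\omega$ throughout. Either way the cell is admissible.

A split cell therefore has $4^{-j}\gtrsim\delta$ and lies in
$$\{|x|\lesssim2^{-j},\ \operatorname{dist}(\pi_Ix,\pi_IT)\lesssim4^{-j}\}.$$
There are $O(2^{jr})$ such cells. Summing over $j$ gives the first claim. For the second, only stages with $2^{-j}\gtrsim b\sqrt\delta$ contribute. ∎

The hypothesis always holds for $I=\{1,\dots,n\}$, where $r=d$.

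**Lemma 8 (Freezing).** *Let $y\in T$ be near $0$, and put $w=\delta+E(y)$. Suppose that on a box $Q$ both $E_V$ and $E_g$ differ from their values at $y$ by less than $\varepsilon$. Then, within $Q$, the sets $(A_\delta,D)$ contain those of a translated model of gap $w+2\varepsilon$. If $w>2\varepsilon$, they are contained in those of a translated model of gap $w-2\varepsilon$. Both translations are $y+O(|y|^2+\varepsilon)\xi$.*

*Proof.* The two models are $\big(\{v\le-\delta-E_V(y)\mp\varepsilon\},\ \{u\ge-E_g(y)\pm\varepsilon\}\big)$. ∎

**Lemma 9 (Reduction).** $M(c\delta^{-1/2})\le N(\delta)\lesssim\log(1/\delta)\,M(C\delta^{-1/2})$.

*Proof.* For the lower bound, apply Lemma 8 on $K_0\cap[-\sqrt\delta,\sqrt\delta]^n$ with $y=0$ and $\varepsilon=O(\delta)$, and rescale.

For the upper bound, fix a small $\eta>0$. Cover $K_0\cap U$ using, for each of $O(\log(1/\delta))$ dyadic values $\rho\gtrsim\sqrt\delta$, at most $O(\eta^{-n})$ cubes of side $\eta\rho$ on which $|x|+\sqrt\delta\asymp\rho$. By (5), each cube is admissible or lies within $O(\eta\rho)$ of some $y\in T$.

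In the second case Lemma 8 applies with $w\gtrsim\rho^2$ and $\varepsilon=O(\eta\rho^2)$, with constants independent of $\eta$. For small $\eta$ the enclosing model has gap $\gtrsim\rho^2$. The cube then needs at most $M(C/\rho)$ boxes. ∎

### A.2 Proof of Theorem 1

**Lemma 10 (Tests).** *(i) A box misses a polyhedron if and only if one of its tests is positive on the box. (ii) Let an affine $f$ be positive on a box $Q$. Then on $Q\cap\{f\le t\}$, each coordinate $i$ with $\partial_if\ne0$ lies in an interval of length $t/|\partial_if|$.*

*Proof.* (i) Tests are nonpositive on the polyhedron. Conversely, if $Q$ misses it, the minimax theorem gives $\alpha\ge0$ with $\min_Q\alpha^\top(Wx-z)>0$. On each cone (1), this minimum is attained at a fixed corner of $Q$, so it is linear in $\alpha$. It is therefore positive at a generator.

(ii) If $x^0$ is a corner minimizing $f$, then $\sum_i|\partial_if||x_i-x^0_i|=f(x)-f(x^0)<t$. ∎

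By Lemma 9, it suffices to prove $R^{2\theta}\lesssim M(R)\lesssim R^{2\theta}\log^{k+1}R$ for large $R$.

**Lower bound.** Take a chain and weights attaining (2). Put $s_j=p_1+\dots+p_j$ and $s_0=0$. Choose $x_0\in K_0$ with $f(x_0)\le0$ for all $f\in S_0$. Let $Y_1,\dots,Y_m$ be independent, with $Y_j$ uniform on $C(S_j)\cap\{|x|\le1\}$ relative to its span. Define
$$X=x_0+\sum_{j=1}^mR^{s_j}Y_j.$$
Then $X\in K_0$ and $|X|=O(R)$. A test in $S_j$ does not increase along any $Y_i$ with $i\ge j$. Hence, for every value of $X$,
$$f(X)\le0\quad(f\in S_0),\qquad f(X)\le CR^{s_{j-1}}\quad(f\in S_j,\ j\ge1).\tag{6}$$

Let an admissible box $Q$, with witness $G$, contain a value $x'$ of $X$. By (6), $G\cap S_0=\emptyset$. Put $J_j=I(G\cap S_j)$. By (6) and Lemma 10(ii), $X\in Q$ implies $|\pi_{J_j}(X-x')|\lesssim R^{s_{j-1}}$. The summands with $i<j$ are $O(R^{s_{j-1}})$, so it also implies
$$\Big|\pi_{J_j}\Big(x_0+\sum_{i\ge j}R^{s_i}Y_i-x'\Big)\Big|\le C'R^{s_{j-1}}\qquad(1\le j\le m).$$

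The vector $\pi_{J_j}Y_j$ has bounded density on a subspace of dimension $r(G,S_j)$. Given $Y_{j+1},\dots,Y_m$, the $j$-th event thus has probability $O(R^{-p_jr(G,S_j)})$. Multiplying these bounds gives $\Pr(X\in Q)\lesssim R^{-2\theta}$. A cover of the range of $X$ therefore has $\gtrsim R^{2\theta}$ boxes.

**Upper bound.** By Farkas' lemma there is $\varepsilon>0$ such that, for every $S\subseteq\mathcal F$, if the system $\{f\le\varepsilon:f\in S\}$ is feasible in $K_0$, then so is $\{f\le0:f\in S\}$.

Classify the points of $K_0\cap[-R,R]^n$ by recording, for each test, either that $f\le\varepsilon$ or the integer $\ell\ge0$ with $2^\ell\varepsilon<f\le2^{\ell+1}\varepsilon$. The classes are determined by $O(\log R)$ hyperplanes in the $(k+1)$-dimensional space $\mathbb R^n/T$, so there are $O(\log^{k+1}R)$ of them. We cover each nonempty class with $O(R^{2\theta})$ boxes.

Let $S_0$ be the set of tests with $f\le\varepsilon$ on the class. Every other test satisfies $f\asymp R^{t_f}$ there, for some $t_f\in[0,1]$. Choose $0=s_0\le\dots\le s_m=1$ with every $t_f$ among $s_1,\dots,s_{m-1}$. For $j\ge1$ put
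$$S_j=S_0\cup\{f\notin S_0:t_f\le s_{j-1}\},\qquad p_j=s_j-s_{j-1}.$$
This is a chain, so some witness $G$ disjoint from $S_0$ has $\sum_jp_jr(G,S_j)\le2\theta$. Again put $J_j=I(G\cap S_j)$.

Hoffman's bound (Hoffman, 1952) says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Hence the class lies within $O(R^{s_{j-1}})$ of $C(S_j)$.

Start with the whole cube. For $j=m,\dots,1$, cut the coordinates in $J_j$ along a grid of mesh $\eta R^{s_{j-1}}$, and keep the boxes that meet the class. The sets $J_j$ increase with $j$, so before step $j$ these coordinates have sides $O(R^{s_j})$. The $J_j$-projection of the class lies within $O(R^{s_{j-1}})$ of a subspace of dimension $r(G,S_j)$. Step $j$ thus multiplies the number of boxes by $O(R^{p_jr(G,S_j)})$, and $O(R^{2\theta})$ boxes remain at the end.

If $f\in G$ and $t_f=s_i$ with $i<m$, the support of $f$ lies in $J_{i+1}$. On a remaining box, $f$ varies by $O(\eta R^{t_f})$ and takes a value $\gtrsim R^{t_f}$. For a small fixed $\eta$, all tests of $G$ are therefore positive on the box.

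Finally, $2\theta$ is the largest of finitely many values of integer matrix games, so it is rational. Lemma 7 gives $\theta\le d/2$. ∎

### A.3 Proof of Theorem 2

The upper bounds follow from Lemma 7. For the lower bounds we use Lemma 9. Let $Y$ be uniform in the unit ball of $T$.

(a) If $v$ is linear, put $X=RY$ and $f=v+1$. If $u$ is linear, put $X=RY-\xi$ and $f=-u$. In either case $X$ lies in one of the model sets, so $f>0$ on any admissible box containing a value of $X$. Since $f(X)=1$, Lemma 10(ii) confines $\pi_IX$, within that box, to a set of bounded diameter. The box has probability $O(R^{-r})$, so $M(R)\gtrsim R^r$.

Without kinks, $T$ is defined by the vanishing of the face coordinates and of $\nabla V(0)\cdot x$. This gives the stated value of $r$.

(b) Put $X=RY$. An admissible box containing a value of $X$ misses $\{v\le-1\}\cap O_\sigma$, so some test $f$ of this polyhedron is positive on it. We have $f(X)=f(0)>0\ge f(-\xi)$, so $\nabla f$ has a nonzero non-face part. This part is orthogonal to $T$, and by hypothesis it must have more than $d$ nonzero entries. Those coordinates determine $X$, so Lemma 10(ii) gives the box probability $O(R^{-d})$. ∎

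### A.4 Proof of Proposition 3

Theorem 2 supplies $\theta=0$, for instance with $v=u=x_1$. Given integers $p,q\ge1$, we construct $\theta=p/(2q)$.

Use vector variables $x_1\in\mathbb R^{p+1}$ and $x_2,\dots,x_q\in\mathbb R^{2p}$, and let $y_j$ be the first $p$ coordinates of $x_j$. Let $\Phi_1$ be the all-ones row. For $j\ge2$, let $\Phi_j$ be a $p\times2p$ Vandermonde matrix with distinct nodes. All maximal minors are nonzero, which has two consequences.

- The pair $(\Phi_jx_j,y_j)$ is a coordinate system for $x_j$, and $\dim\ker\Phi_j=p$.
- The kernel of $\Phi_j$ projects injectively onto the support of any nonzero vector in its row space. For $j\ge2$, this holds because nonzero vectors in either space have at least $p+1$ nonzero entries.

Set $V=c^\star+v+|x|^2$ and $g=u$, where
$$v=\Phi_1x_1+\sum_{j=2}^q\|\Phi_jx_j-y_{j-1}\|_1,\qquad u=\Phi_1x_1-\sum_{j=2}^q\|\Phi_jx_j\|_1.$$
The kink forms and $\Phi_1x_1$ are independent, all multipliers equal 1, and $H$ is twice the identity. So the contact is regular. The four-dimensional example is the case $p=1$, $q=2$.

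*Realization by a system.* Use coordinates centred at the equilibrium, and place the contact at $x^\star\in\operatorname{int}K$. Extend $V$ from a small ball $\{|x-x^\star|\le\varepsilon\}$ to a continuous positive definite function with $V(te)=tc^\star$ on a segment $\{te:0\le t\le1\}\subset\operatorname{int}B$ avoiding that ball. Let $F(x)=t(x)e$, where $t(x)$ is $(\lambda V+\min(g,\varepsilon-|x-x^\star|))/c^\star$ clipped to $[0,1]$. The decrease margin equals $g$ near $x^\star$. Violations occur only at points of the ball where $g>0$.

*Lower bound.* Let $b$ be a power of two. Choose $X_j$ independently and uniformly in the ball of radius $b^j$ in $\ker\Phi_j$. Then $u(X)=0$, so an admissible box containing a value of $X$ misses the polyhedron $\{v\le-1\}$. By Lemma 10(i), some function
$$f=1+\Phi_1x_1+\sum_{j\ge2}\alpha_j\cdot(\Phi_jx_j-y_{j-1})$$
from a fixed finite list is positive on the box.

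Let $j$ be the last index with $\alpha_j\ne0$, or $j=1$ if there is none. Then $f(X)=O(b^{j-1})$, and the coefficient of $x_j$ in $f$ is a nonzero vector in the row space of $\Phi_j$. Lemma 10(ii) confines $X_j$ to a set of diameter $O(b^{j-1})$, which has probability $O(b^{-p})$. Thus $M(b^q)\gtrsim b^p$.

*Upper bound.* Cut each coordinate of $[-b^q,b^q]^n$ at $\pm1,\pm2,\pm4,\dots$, producing $O(\log^nb)$ cells. On the interior of a cell, let $t_j$ be $\max(1,\|x_1\|_\infty,\dots,\|x_j\|_\infty)$ rounded up to a power of two, with $t_0=1$. Since $t_q\le b^q$, some $j$ has $t_j\le bt_{j-1}$.

Truncating both sums after index $j$ decreases $v$ and increases $u$. So boxes admissible for the truncated model are admissible for the original one. The truncated model involves only $x_{\le j}$, and its tangent space is the $p$-dimensional space $T_j=\{x_{<j}=0,\ \Phi_jx_j=0\}$. On the cell, $1+\operatorname{dist}(x_{\le j},T_j)\gtrsim t_{j-1}$.

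Bisect the cube $\|x_{\le j}\|_\infty\le t_j$, keeping only cubes that meet the cell. By (4), a cube of side $s$ needs splitting only if $s\gtrsim t_{j-1}$ and it lies within $O(s)$ of $T_j$. Summing $O((t_j/s)^p)$ over dyadic $s$ gives $O(b^p)$ boxes. Hence $M(b^q)\lesssim b^p\log^nb$, and $2\theta=p/q$. ∎

### A.5 Proof of Theorem 4

**Step 1: the density exists.** Choose $d$ coordinates $J$ with $\pi_J|_T$ bijective, and $\Lambda$ with $\|y\|_\infty\le(\Lambda-1)\|\pi_Jy\|_\infty$ on $T$. For $y\in T$, define the *block*
$$\mathcal B(y,R)=\{x\in K_0:\ |x_i-y_i|\le R/2\ \ (i\in J),\quad|x_i-y_i|\le\Lambda R/2\ \ (i\notin J)\}.$$
Its *shadow* is its $J$-projection. A point of $K_0$ that projects into the shadow but lies outside the block has distance $\gtrsim R$ from $T$.

For an integer $\ell\ge1$, a block of size $\ell R$ contains $\ell^d$ blocks of size $R$ whose shadows tile its shadow. The remainder has distance $\gtrsim R$ from $T$. By Lemma 6, coordinate splits divide the large block into the small ones and at most $C_\ell$ admissible boxes. This holds in the model and, inside $U$, in the original problem.

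Let $\nu(R)$ be the least number of boxes admissible for the model of gap 1 that cover $\mathcal B(0,R)$. It is nondecreasing, and $\nu(\ell R)\le\ell^d\nu(R)+C_\ell$. Iterating gives
$$\nu(\ell2^jR)\le(\ell2^j)^d\big(\nu(R)+C_2\big)+C_\ell.$$
The sizes $\ell2^jR$ with $\ell_0\le\ell\le2\ell_0$ have consecutive ratios at most $1+1/\ell_0$. Letting $j\to\infty$ and then $\ell_0\to\infty$ yields
$$\limsup_{s\to\infty}\nu(s)/s^d\le(\nu(R)+C_2)/R^d\qquad\text{for every }R.$$
Hence $\tau=\lim_{R\to\infty}\nu(R)/\operatorname{vol}_d(T\cap\mathcal B(0,R))$ exists and is finite.

**Step 2: upper bound.** Fix a large $b$ and cut out $\mathcal B_0=\mathcal B(0,b\sqrt\delta)$. On each of the at most $2n$ remaining pieces of $K_0\cap U$, use the tree of Lemma 7 with all coordinates. This costs $O(1+b^{-d}\delta^{-d/2})$ boxes.

By repeated halving as in Step 1, divide $\mathcal B_0$ into blocks of size $L\asymp\delta^{3/4}$ and $O_b(\delta^{-d/4})$ admissible boxes. On each block $\mathcal B(y,L)$, Lemma 8 applies with error $O_b(\delta^{5/4})$. Uniformly over the blocks, both models have gap $(1+o(1))w(y)$, where
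$$w(y)=\delta+\tfrac12y^\top Hy,$$
and their translations differ from $y$ by $O_b(\delta)=o(L)$. So the block needs at most $\nu((1+o(1))L/w(y))$ boxes.

Adding these counts gives a Riemann sum for $\tau\int_{T\cap\mathcal B_0}w^{-d}$, with error $o(\delta^{-d/2})$. Now let $\delta\to0$ and then $b\to\infty$, and use
$$\int_T\big(\delta+\tfrac12y^\top Hy\big)^{-d}dy=\delta^{-d/2}\,\frac{(2\pi)^{d/2}\Gamma(d/2)}{\Gamma(d)\sqrt{\det H}}.$$
This proves the upper bound in (3). If the model covers used in the blocks are trees, the whole construction is a tree.

**Step 3: lower bound.** We must show that sharing boxes between blocks saves a negligible amount. Fix $b$, then a number $h$ large in terms of $b$, and $\varepsilon\in(0,1)$. Let
$$Z=\{x\in K_0:\operatorname{dist}(x,T)\le h\delta\},$$
which is convex. Take an optimal cover of $K$. Call one of its boxes $Q$ *private* to a block of Step 2 if $\pi_J(Q\cap Z)$ is nonempty and lies in the interior of that block's shadow. No box is private to two blocks.

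Fix a block $\mathcal B=\mathcal B(y,L)$, and take the model of Lemma 8 with the larger gap $w'=(1+o(1))w(y)$. Translate and rescale the tests to this model. Every nonempty $Q\cap\mathcal B$ is admissible for it, and so has a witness. Call a witness $G$ *deficient* if $\dim\pi_{I(G)}T<d$. We complete the private boxes, intersected with $\mathcal B$, to a cover of $\mathcal B$ by treating three kinds of points.

*(i) Points outside $Z$.* They have distance at least $h\delta/2$ from the model's translate of $T$. Bisect isotropically. By (4), a cell of side $s$ containing such a point needs splitting only if $s\gtrsim h\delta$ and it lies within $O(s)$ of that translate. So $O((L/(h\delta))^d)$ admissible boxes suffice, with a constant independent of $h$.

In (ii) and (iii), the implicit constants may depend on $b,h,\varepsilon$, while $C$ depends only on $v,u$.

*(ii) Points of $Z$ at which all tests of a deficient witness $G$ are positive.* Their $I(G)$-projections lie within $O(\delta)$ of a subspace of dimension at most $d-1$. They therefore meet $O((L/\delta)^{d-1})$ cells of a grid of mesh $\varepsilon w'$. Add the cylinders over these cells, intersected with $\mathcal B$.

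Every point of such a cylinder is within $\sqrt n\,\varepsilon w'$ of a point of $K_0$ where all tests of $G$ are positive: change only its coordinates in $I(G)$. Since $v$ and $u$ are Lipschitz, the cylinder is admissible once the two thresholds of the model are moved apart by $C\varepsilon w'$ in total. All other boxes stay admissible under this change.

*(iii) The remaining points $x\in\mathcal B\cap Z$ in no private box.* Let $Q$ be a box of the cover containing $x$. The witness $G$ of $Q\cap\mathcal B$ is positive at $x$, so it is not deficient. The rescaled tests are bounded on $Z$, so by Lemma 10(ii) the set $\pi_{I(G)}(Q\cap\mathcal B\cap Z)$ has diameter $O(\delta)$. As $\pi_{I(G)}$ is injective on $T$, the set $Q\cap\mathcal B\cap Z$ itself has diameter $O(\delta)$.

Since $Q$ is not private and $Q\cap Z$ is convex, some point of $Q\cap Z$ projects to the boundary of the shadow. That point lies in $\mathcal B$, because $h\delta=o(L)$. Hence $\pi_Jx$ is within $O(\delta)$ of this boundary. All such points of $Z$ are covered by $O((L/\delta)^{d-1})$ cubes of side $c\delta$, which are admissible by (4).

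We have covered $\mathcal B$ for a model of gap $(1+C\varepsilon)w'$. Therefore
$$\#\{\text{boxes private to }\mathcal B\}\ \ge\ \nu\!\left(\frac{(1-o(1))L}{(1+C\varepsilon)w(y)}\right)-\big(O(h^{-d})+o(1)\big)(L/\delta)^d.$$
Summing over the $(b\sqrt\delta/L)^d$ blocks gives
$$N(\delta)\ \ge\ \frac{\tau}{(1+C\varepsilon)^d}\int_{T\cap\mathcal B_0}w^{-d}-\big(O(b^dh^{-d})+o(1)\big)\delta^{-d/2}.$$
Let $\delta\to0$, $h\to\infty$, $\varepsilon\to0$ and $b\to\infty$, in this order. This proves (3), which also shows that $\tau$ does not depend on $J$ or $\Lambda$. By Theorem 1, $\tau>0$ exactly when $\theta=d/2$.

**Step 4: smooth interior contacts.** If some $a_i=0$, Theorem 2(a) gives $N_{\rm tree}=o(\delta^{-d/2})$ and $\tau=0$, as claimed.

Otherwise substitute $x_i\mapsto a_ix_i$. This preserves boxes and turns the model into $v=u=\sum_ix_i$. It carries $\prod_i|a_i|/\|a\|_2$ times the volume on $T$ to Lebesgue measure in the first $d$ coordinates. By (3), $\tau$ has the stated form, with $\tau_n=\lim\nu(R)/R^d$ for this model and $J=\{1,\dots,d\}$.

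For the lower bound on $\tau_n$, consider the plane $v=-\frac12$. An admissible box has $v>-1$ at its lowest corner or $v<0$ at its highest corner. Its intersection with the plane therefore projects into a translate of $\Delta$ or $-\Delta$, where
$$\Delta=\{z\in\mathbb R^d:z\ge0,\ \textstyle\sum_iz_i\le\frac12\},\qquad\operatorname{vol}\Delta=1/(2^dd!).$$
For large $R$ these projections cover the shadow, so $\tau_n\ge2^dd!$.

For the tree, cut each of the first $d$ coordinates into $\lfloor dR\rfloor+1$ equal intervals. In each column, $x_1+\dots+x_d$ varies by less than 1. One cut in $x_n$ then leaves $v>-1$ above and $v<0$ below. This tree has density $2d^d$, and Step 2 transfers the bound to $N_{\rm tree}$. For $d=1$ and $d=2$ we have $2d^d=2^dd!$.

Finally, for $d\ge3$, translates of any convex body cover $\mathbb R^d$ with density at most $\vartheta_d=d\ln d+d\ln\ln d+5d$ (Rogers, 1957). Apply this to slightly shrunken copies of $\Delta$ and $-\Delta$. The first covering gives upward orthants in $\{v>-1\}$ that cover the plane, and hence everything above it. The second gives downward orthants in $\{v<0\}$ that cover everything below. Keep the orthants whose simplices meet the shadow, and intersect them with the block. This yields $\tau_n\le2\vartheta_d\,2^dd!$. ∎
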